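\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bD}{\mathbf{D}}

\title{Trading precision for depth in wide random rectifier networks with dropout}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In mean field theory, multiplicative noise affects a random ReLU network only through its second moment, and correlations between inputs are forgotten over a fixed depth scale. We show that for discrete noise the information in the output obeys a different law, under which each bit of numerical precision buys a fixed number of layers. We consider critically initialised networks of width $n$ and depth $L=o(n)$, with known Gaussian weights and non-negative, lattice-valued noise of finite fourth moment, such as dropout or Poisson noise. The output is read to accuracy $e^{-b}$. As $n,b\to\infty$ with $L$ proportional to $b$, we determine the mutual information between a Gaussian input and the output to leading order $nb$. Each layer costs the \emph{larger} of two quantities: the entropy of its noise and the logarithm of its volume contraction. The leading term vanishes at an explicit depth, which is half a layer per bit for dropout with $p=1/2$. We also show that the outputs generated by a single input have a dimension, at intermediate scales, given by a Kaplan--Yorke formula. For dropout this dimension has a phase transition at the retention probability $p_c\approx0.849$. The formulas remain valid when the activations of every layer are rounded to the same accuracy.
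\end{abstract}

\section{Introduction}

Random networks are a standard test bed for the choices that are made before training starts. The mean field theory of \citet{poole} and \citet{schoenholz} follows the variance of one input, and the correlation of two, from layer to layer. \citet{pretorius} developed this theory for ReLU networks with general injected noise. For multiplicative noise with second moment $\mu_2$, they found that the variance is preserved at $\sigma_w^2=2/\mu_2$, while correlations relax to a fixed point over a finite depth scale $\xi_c$. \citet{huang} and \citet{sarmiento} have since refined the mean field picture for dropout.

Two features of the analysis of \citet{pretorius} motivate this paper. One is that the noise enters only through $\mu_2$. Dropout with $p=1/2$, Poisson noise and $\mathcal N(1,1)$ noise all appear in their table of initialisations, and all three have $\sigma_w=1$ and $\xi_c\approx0.80$. The other is that the number format of the computer sets a depth of its own. Off criticality, they predict the layer at which the signal leaves the floating point range. At criticality their prediction is infinite. However, a number format has a precision as well as a range.

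Our first question is therefore how many layers one bit of precision buys at criticality. We answer it for dropout, Poisson and other lattice-valued noise by computing the mutual information between input and output, to leading order in width and precision and for depths small compared with the width. The three noise distributions above buy $0.5$, about $0.336$ and $0$ layers per bit, respectively.

Our second question is where the noise goes. Repeated passes of one input through a fixed network produce a cloud of outputs. Each layer splits this cloud into many pieces and then flattens them. We compute the dimension at which the two effects balance. Dropout fills all the dimensions left by the active, retained units exactly when $p\le p_c\approx0.849$.

Our third question is how the answer depends on the arithmetic and on the initialisation. At criticality, rounding in every layer changes nothing at leading order. Above criticality there is a second boundary, beyond which an output read on a fixed grid carries information proportional to the depth.

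Several earlier works study information in such networks. \citet{adilova} showed that with a continuous input and an exact output, the mutual information is infinite for binary dropout and, under mild conditions, finite for continuous dropout. Our result gives the rate of this divergence in random networks, and its dependence on depth. \citet{he} use strong data processing inequalities to bound the contraction of information under dropout. Variational formulas for random multilayer networks were proposed by \citet{reeves} and \citet{gabrie}, proved for two layers by the latter, and proved for any fixed depth by \citet{chen}. That theorem keeps the precision fixed and needs bounded, smooth activations. \citet{matzberger} study input recovery in ReLU networks without internal noise, at infinite width or with hidden layers much wider than the dimension of the signal. There, depth amplifies observation error linearly. Here the signal dimension is proportional to the width, and errors are amplified exponentially. We know of no earlier formula for the joint dependence on depth and precision.

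Our method comes from the dimension theory of dynamical systems. The balance between entropy and contraction goes back to \citet{kaplan}, and upper bounds by singular values to \citet{douady}. Matching lower bounds for typical or random maps are due to \citet{falconer}, \citet{ledrappier} and \citet{jordan}; like the first and last of these, we use negative moments of distances. Those results concern affine maps or diffeomorphisms in a fixed dimension. Our layers are non-invertible, their linear pieces depend on the signal, and different noise vectors can have identical effects.

\section{Noisy signal propagation at finite precision}

We use the model of \citet{pretorius} with constant width $n$, at its critical initialisation. Starting from an input $x^0=X\in\mathbb R^n$, let
\begin{equation}
\tilde x^l=x^l\odot\epsilon^l,\qquad h^{l+1}=W^{l+1}\tilde x^l,\qquad x^{l+1}=\phi(h^{l+1}).
\end{equation}
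Here $\phi(t)=\max(t,0)$ and $\odot$ is the entrywise product. The weights are i.i.d.\ $\mathcal N(0,\sigma_w^2/n)$ with $\sigma_w^2=2/\mu_2$. The noise entries are i.i.d.\ with second moment $\mu_2$. Input, weights and noise are independent. The observer knows the weights $W$ and sees
\begin{equation}
Y=\lfloor e^{b}\,\tilde x^L\rfloor\in\mathbb Z^n ,
\end{equation}
which is the last layer recorded to $b/\ln2$ binary places. Entropies $H$ and informations $I$ are in nats, and conditioning on $\epsilon$ means conditioning on all the noise vectors. We write $\|v\|^2=\frac1n\sum_iv_i^2$ and make the following assumptions.

\begin{itemize}
\item[(A1)] The noise distribution is fixed and non-constant, has mean one and a finite fourth moment, and is supported on $\{0,c,2c,\dots\}$ for some $c>0$.
\item[(A2)] $n\to\infty$ and $b\to\infty$, with $L/n\to0$ and $L/b\to\ell\in(0,\infty)$.
\item[(A3)] $\|X\|\to1$ in probability, and $\frac1n\sum_i\E X_i^4$ is bounded.
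\end{itemize}
The precision may grow arbitrarily slowly. Assumption (A3) allows a standard Gaussian input, and also a draw from any normalised data set with bounded features.

Three quantities describe a layer. Half of its units are active, so the fraction of non-zero outputs and the entropy injected per unit are
\begin{equation}
\rho=\tfrac12\,\P(\epsilon^1_1\ne0),\qquad \kappa=\tfrac12\,H(\epsilon^1_1).
\end{equation}
The third quantity measures contraction. For $0\le s\le\rho$, let
\begin{equation}\label{eq:Lambda}
\Lambda(s)=\frac12\sup_{t>0}\Big\{s\ln\frac{et}{s}-\psi(t)\Big\},\qquad
\psi(t)=\frac12\,\E\ln\Big(1+\frac{2t}{\mu_2}(\epsilon^1_1)^2\Big),
\end{equation}
so that $\Lambda(0)=0$. Informally, a layer multiplies $sn$-dimensional volumes by $e^{-n\Lambda(s)}$, and $-\Lambda'$ is a Lyapunov spectrum of the kind computed by \citet{newman}. The function $\Lambda$ is continuous, increasing and strictly convex (see Section~\ref{sec:Lambda} of the supplementary material). Criticality is the statement $\Lambda'(0)=0$: lengths are preserved, although volumes still shrink. Finally, let
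\begin{equation}
s_*=\max\{s\in[0,\rho]:\Lambda(s)\le\kappa\},\qquad \ell_*=s_*/\kappa .
\end{equation}

\section{Critical depth for noisy rectifier networks}

We start with the cloud of outputs that the noise generates from one input.

\begin{theorem}\label{thm:one}
Under \textup{(A1)--(A3)},
\[
\frac{H(Y\mid W,X)}{nb}\longrightarrow\min\{\ell\kappa,\;s_*\}.
\]
\end{theorem}

At fine resolution, $b>L/\ell_*$, the output records the whole injected entropy $nL\kappa$, to leading order. At coarser resolution its entropy is $ns_*b$, whatever the depth. Over these scales the cloud therefore has information dimension $ns_*$, in the sense of the ratio of entropy to log-resolution used by \citet{renyi}. The equation $\Lambda(s_*)=\kappa$, which holds when $s_*<\rho$, is the Kaplan--Yorke balance.

Our main result describes what remains of the input.

\begin{theorem}\label{thm:main}
Assume \textup{(A1)} and \textup{(A2)}, and let $X\sim\mathcal N(0,I_n)$. Then
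\begin{align}
\frac{I(X;Y\mid W)}{nb}&\longrightarrow F(\ell)=\max_{0\le s\le\rho}\big[s-\ell\max\{\Lambda(s),\kappa\}\big]_+ ,\label{eq:F}\\
\frac{I(X;Y\mid W,\epsilon)}{nb}&\longrightarrow K(\ell)=\max_{0\le s\le\rho}\big[s-\ell\Lambda(s)\big].\label{eq:K}
\end{align}
For any other input satisfying \textup{(A3)}, the upper limits are at most $F(\ell)$ and $K(\ell)$. Moreover, $F(\ell)>0$ if and only if $\ell<\ell_*$.
\end{theorem}

One might expect the costs of contraction and of unknown noise to add. Instead, only the larger one is paid. Intuitively, contraction frees volume in which the images under different noise vectors can lie without overlapping.

The function $F$ measures discriminatory information in a literal sense.

\begin{corollary}\label{cor:id}
Assume \textup{(A1)} and \textup{(A2)}. Draw $M$ independent standard Gaussian inputs, where $(\ln M)/(nb)\to R\ge0$, and pass a uniformly chosen one through the network. Consider decoders that know $Y$, the weights and the list of inputs. If $R<F(\ell)$, some decoder identifies the chosen input with probability tending to one. If $R>F(\ell)$, the success probability of every decoder tends to zero.
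\end{corollary}

In particular, exponentially many inputs can be told apart at any depth $\ell b$ with $\ell<\ell_*$, although $\xi_c$ does not grow with $b$. Discreteness of the noise is essential. Suppose instead that the noise has a finite variance and a finite differential entropy $\mathrm h$, as Gaussian and Laplace noise do. Then, for a Gaussian input,
\[
I(X;Y\mid W)\le I(X;\tilde x^0)\le n\big(\tfrac12\ln(2\pi e\mu_2)-\mathrm h-\E\ln|X_1|\big)=O(n)
\]
at every precision, in agreement with \citet{adilova}. The limit in \eqref{eq:F} is then zero for every $\ell$.

So far only the output has been rounded. At criticality, errors made in earlier layers are not amplified, which gives the following extension.

\begin{proposition}\label{prop:round}
Suppose that an error $\Delta^l$ is added to each $\tilde x^l$ before it is passed on, with $\max_l\E\|\Delta^l\|^2\le e^{-2b+o(b)}$. Suppose also that $(W^{l+1},\epsilon^{l+1})$ is independent of all variables up to and including $\Delta^l$. Then Theorems~\ref{thm:one} and~\ref{thm:main} hold for the perturbed network.
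\end{proposition}

This covers rounding all activations to absolute or relative accuracy $e^{-b}$. It also covers additive noise of variance $e^{-2b}$ in every layer.

\section{Results for common noise distributions}

For dropout with retention probability $p$, the formulas can be solved explicitly. Let $H_2(p)=-p\ln p-(1-p)\ln(1-p)$, and let $p_c\approx0.849$ be the unique root of $2H_2(p)=p$ in $(0,1)$.

\begin{corollary}\label{cor:dropout}
For dropout, $K(\ell)=\frac p2\big[1-\frac\ell2(1-e^{-2/\ell})\big]$.
\begin{enumerate}
\item[(a)] If $0<p\le p_c$, then $s_*=p/2$ and $F(\ell)=\frac12[p-\ell H_2(p)]_+$.
\item[(b)] If $p_c<p<1$, then $s_*=pu_*/2$, where $u_*\in(0,1)$ solves
\[
u+(1-u)\ln(1-u)=2H_2(p)/p .
\]
With $\ell_1=-2/\ln(1-u_*)$ and $\ell_*=pu_*/H_2(p)$, we have $\ell_1<\ell_*$ and
\[
F(\ell)=\begin{cases}K(\ell),&\ell\le\ell_1,\\[2pt] \frac12\big(pu_*-\ell H_2(p)\big),&\ell_1\le\ell\le\ell_*,\\[2pt] 0,&\ell\ge\ell_*.\end{cases}
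\]
\end{enumerate}
\end{corollary}

Heavy dropout fills all $pn/2$ available dimensions and removes information at a constant rate. Light dropout produces a cloud of lower dimension, and there are then three regimes of depth. Up to depth $\ell_1b$, revealing the masks would not help the observer at leading order. After that, each layer costs exactly its mask entropy, until the leading term is exhausted. As $p\to1$, the formulas give $\ell_*\sim2/\sqrt{H_2(p)}$. Table~\ref{tab} lists some values.

\begin{table}[ht]
\centering
\caption{Critical depth per bit of precision. The entries are evaluated from the formulas above. Mean field theory does not distinguish the first three rows.}\label{tab}
\medskip
\begin{tabular}{lcccc}
\toprule
Distribution & $\mu_2$ & $\rho$ & $s_*$ & Layers per bit, $\ell_*\ln2$\\
\midrule
Gaussian, $\mathcal N(1,1)$ & 2 & 0.500 & -- & 0\\
Poisson, mean 1 & 2 & 0.316 & 0.316 & 0.336\\
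Dropout, $p=0.5$ & 2 & 0.250 & 0.250 & 0.500\\
\midrule
Dropout, $p=0.8$ & 1.25 & 0.400 & 0.400 & 1.11\\
Dropout, $p=0.9$ & 1.11 & 0.450 & 0.415 & 1.77\\
Dropout, $p=0.99$ & 1.01 & 0.495 & 0.216 & 5.3\\
\bottomrule
\end{tabular}
\end{table}

Amplifying the signal has the same effect as refining the output grid. This places a second boundary above the critical one.

\begin{corollary}\label{cor:gain}
Assume \textup{(A1)}, let $X\sim\mathcal N(0,I_n)$, and take $\sigma_w^2=(2/\mu_2)e^{2g}$ with $g>0$. Keep $b$ fixed and let $L\to\infty$ with $L=o(n)$. Then $I(X;Y\mid W)/(nL)\to gF(1/g)$. This limit is positive if and only if
\[
\sigma_w^2>\frac2{\mu_2}\,e^{2\kappa/s_*}.
\]
\end{corollary}

For dropout with $p=1/2$, the variance explodes as soon as $\sigma_w^2>1$, whereas this boundary lies at $\sigma_w^2=16$.

\section{Discussion}

The second moment of the noise determines the critical initialisation and the correlation depth scale, but it does not determine how far information travels. For lattice noise, information of order $nb$ survives to depth $bs_*/\kappa$. This depth involves the entropy of the noise and the contraction spectrum of a layer, and it can exceed any multiple of $\xi_c$.

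There are several limits to these results. They hold at leading order, and we do not determine the $o(nb)$ information that may remain beyond the critical depth. We give no error estimates for a particular number format and report no experiments. The decoders have unlimited computing power, so the results make no claim about trainability. Finally, we treat only constant width, Gaussian weights and $L=o(n)$. It would be interesting to know how much of the range $\ell<\ell_*$ an efficient decoder can reach.

\newpage
\appendix
\section*{Supplementary Material}

Section~A collects elementary facts. Section~B bounds three entropies from above by describing a single pass economically. Section~C bounds them from below by showing that two passes rarely give the same output. Section~D deduces the results of the paper. Constants $C$ may change from line to line, but never depend on $n$, $L$ or $b$.

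\section{Preliminaries}

\subsection{Notation and Gaussian identities}

Put $G^l=W^l/\sigma_w$, $\zeta^l=\sigma_w\epsilon^l$, $a^l=\sigma_w\tilde x^l$ and $\delta=\sigma_we^{-b}$. The entries of $G^l$ are $\mathcal N(0,1/n)$. The entries of $\zeta^l$ have second moment $2$, and their law $\nu$ is supported on $\{0,\alpha,2\alpha,\dots\}$ for some $\alpha>0$. For $l\ge1$,
\[
h^l=G^la^{l-1},\qquad a^l=D^lh^l,\qquad D^l=\operatorname{diag}\big(\zeta^l_i\,\one\{h^l_i>0\}\big),
\]
and $Y=\lfloor a^L/\delta\rfloor$. We call $\one\{h_i^l>0\}$ a \emph{gate}, and write $\mathcal F_l$ for the history up to $a^l$. For a matrix $A$, let $V_m(A)$ be the $m$th elementary symmetric function of its squared singular values, so that $\det(I+tA^{\mathsf T}A)=\sum_mt^mV_m(A)$.

Let $G$ be a copy of $G^1$, and fix $a\neq0$. Changing the sign of a row of $G$ flips the corresponding gate of $Ga$. Hence a function of $G$ that is even in every row is independent of these gates. This symmetry is also used by \citet{hanin}. For any fixed vector $w$ and $\tau\ge0$, it gives
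\begin{equation}\label{eq:laplace}
\E\big[e^{-\tau(Gw)_i^2/2}\,\big|\,(Ga)_i>0\big]=(1+\tau\|w\|^2)^{-1/2}.
\end{equation}
For any $\mathcal F_{l-1}$-measurable matrix $A$ with $n$ rows, it gives
\begin{equation}\label{eq:volume}
\E\big[V_m(D^lG^lA)\,\big|\,\mathcal F_{l-1},D^l\big]=m!\,n^{-m}\,V_m(D^l)\,V_m(A).
\end{equation}
Indeed, $V_m(DGA)=\sum_{|T|=m}\big(\prod_{i\in T}D_{ii}^2\big)\det(G_TAA^{\mathsf T}G_T^{\mathsf T})$, where $G_T$ consists of the rows in $T$. Each determinant is even in every row, and has mean $m!\,n^{-m}V_m(A)$ by rotation invariance and the Cauchy--Binet formula. If $a^{l-1}=0$, both sides of \eqref{eq:volume} vanish for $m\ge1$. Taking $m=1$ shows that
\begin{equation}\label{eq:nogrowth}
\E V_1(D^lG^lA)\le\E V_1(A).
\end{equation}
We also use the bound
\begin{equation}\label{eq:gate}
\P\big(\text{the $i$th gates of $Ga$ and $Ga'$ differ}\big)\le\|a-a'\|/\|a\|.
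\end{equation}
When the right side is below one, the probability is the angle between $a$ and $a'$ divided by $\pi$, and this angle is at most $\arcsin(\|a-a'\|/\|a\|)$.

Next, (A1)--(A3) imply
\begin{equation}\label{eq:norm}
\E\|a^l\|^2=2\E\|X\|^2=O(1),\qquad \P\big(1\le\|a^l\|\le2\text{ for all }0\le l\le L\big)\to1 .
\end{equation}
To see this, note that $\E(\|a^0\|^2-2\|X\|^2)^2=O(1/n)$, so $\|a^0\|^2\to2$ in probability. Each layer multiplies the squared norm by an independent factor with mean $1$ and variance at most $C/n$. The product of $L$ such factors has variance at most $(1+C/n)^L-1=o(1)$, and Doob's inequality applies to the partial products.

\begin{lemma}\label{lem:gauss}
Let $J$ be a random $n\times n$ matrix and $w$ a random vector with $\E\|w\|^2=O(1)$, with any dependence between them. Then
\[
H(\lfloor Jw\rfloor\mid J)\le\tfrac12\,\E\ln\det(I+J^{\mathsf T}J)+O(n).
\]
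In particular, a random $v\in\mathbb Z^n$ has $H(v)\le\frac n2\ln(1+\E\|v\|^2)+O(n)$.
\end{lemma}

\begin{proof}
Add an independent uniform vector in $[0,1)^n$ to $\lfloor Jw\rfloor$. The result is $y=Jw+r$ with $|r_i|\le1$, and its differential entropy given $J$ equals the entropy in question. With $\Sigma=I+JJ^{\mathsf T}$, the quantity $y^{\mathsf T}\Sigma^{-1}y$ is the least squared Euclidean length of a preimage of $y$ under $[J\ I]$. It is therefore at most $n\|w\|^2+n$. Now bound the differential entropy by the cross entropy with $\mathcal N(0,\Sigma)$. For the last claim, take $J=(\E\|v\|^2)^{1/2}I$.
\end{proof}

\subsection{The contraction function}\label{sec:Lambda}

The function $t\psi'(t)=\frac12\E[t\zeta^2/(1+t\zeta^2)]$, where $\zeta\sim\nu$, increases from $0$ to $\rho$. For $0<s<\rho$, the supremum in \eqref{eq:Lambda} is thus attained at the solution $t_s$ of $t\psi'(t)=s$, and
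\[
\Lambda'(s)=\tfrac12\ln(t_s/s)=-\tfrac12\ln\psi'(t_s).
\]
Since $\psi'$ decreases strictly from $1$ to $0$, the derivative $\Lambda'$ increases strictly from $0$ to $\infty$. The value $\Lambda(\rho)$ is finite because $\psi(t)\ge\rho\ln(t\alpha^2)$. Finally, $\Lambda(s)+\frac s2\ln s$ is a finite supremum of affine functions on $[0,\rho]$. It is therefore convex and lower semicontinuous, and so continuous on this interval.

\section{Single pass signal propagation}

Fix $1\le k\le L$ and let $j=L-k$ and $\bD=(D^{j+1},\dots,D^L)$. Put $J_j=I$ and $J_l=D^lG^lJ_{l-1}$, so that $a^l=J_la^j$. We describe the output by first giving $\bD$, and then giving the position of $a^L$ in the image of $J_L$. Throughout we assume (A1)--(A3), and the error terms are uniform in $k$.

\subsection{Entropy of the gates and the noise}

Listing the gates directly would cost $n\ln2$ per layer. In fact they are almost free, because a coarse description of $a^j$ predicts them.

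\begin{lemma}\label{lem:pattern}
$H(\bD\mid W)\le nk\kappa+o(nb)$ and $H(\bD\mid W,\epsilon)=o(nb)$.
\end{lemma}

\begin{proof}
Fix $0<\eta<1/4$ and let $\hat a=\eta\lfloor a^j/\eta\rfloor$. Lemma~\ref{lem:gauss} gives $H(\hat a)\le C_\eta n$. The prediction $\hat h^l=G^lJ_{l-1}\hat a$ is a function of $W$, $\hat a$ and $D^{j+1},\dots,D^{l-1}$. Applying \eqref{eq:nogrowth} to a single column gives $\E\|J_{l-1}(a^j-\hat a)\|^2\le\eta^2$. By \eqref{eq:gate} and \eqref{eq:norm}, a given gate of $\hat h^l$ then differs from that of $h^l$ with probability at most $\eta+o(1)$.

Given its prediction, each gate thus has entropy at most $H_2(2\eta)$ for large $n$. Given the gate, $D^l_{ii}$ has entropy at most $\kappa$, and it has none if $\epsilon$ is also known. The chain rule yields
\[
H(\bD\mid W)\le C_\eta n+nk\big(H_2(2\eta)+\kappa\big),\qquad H(\bD\mid W,\epsilon)\le C_\eta n+nkH_2(2\eta).
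\]
Since $k=O(b)$, $b\to\infty$ and $\eta$ is arbitrary, the lemma follows.
\end{proof}

\subsection{Volume of the image}

\begin{lemma}\label{lem:volume}
$H(Y\mid W,\bD)\le n\max_{0\le s\le\rho}[sb-k\Lambda(s)]+o(nb)$.
\end{lemma}

\begin{proof}
The matrix $J_L$ is a function of $(W,\bD)$. By Lemma~\ref{lem:gauss}, it suffices to bound $\frac12\E\ln Q$, where
\[
Q=\det(I+\delta^{-2}J_L^{\mathsf T}J_L)=\sum_{m=0}^n\delta^{-2m}V_m(J_L).
\]
Fix $\eta>0$. By continuity and compactness, there are a finite set $\mathcal T\subset(0,\infty)$ and $\eta'\in(0,\eta]$ such that
\[
\max_{t\in\mathcal T}\tfrac12\{s\ln(et/s)-\psi(t)\}\ge\Lambda(\min\{s,\rho\})-\eta\qquad\text{for }0\le s\le\rho+\eta'.
\]
Let $\mathcal E$ be the event that every $D^l$ with $j<l\le L$ has rank at most $(\rho+\eta')n$ and satisfies $\ln\det(I+t(D^l)^2)\le n(\psi(t)+\eta)$ for all $t\in\mathcal T$. Chebyshev's inequality gives $\P(\mathcal E^c)=O(L/n)=o(1)$.

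For such a $D^l$, we have $V_m(D^l)=0$ if $m>(\rho+\eta')n$. For smaller $m=sn$, use $V_m(D^l)\le t^{-m}\det(I+t(D^l)^2)$ and $m!\le en(m/e)^m$. For large $n$ these give
\[
m!\,n^{-m}V_m(D^l)\le\exp\big(-2n[\Lambda(\min\{s,\rho\})-2\eta]\big).
\]
Iterating \eqref{eq:volume} bounds $\E[\one_{\mathcal E}V_m(J_L)]$ by $V_m(I)\le2^n$ times the $k$th power of the right side. By Jensen's inequality,
\[
\tfrac12\E[\one_{\mathcal E}\ln Q]\le\tfrac12\ln\big(1+\E[\one_{\mathcal E}Q]\big)\le n\max_{s\le\rho}[sb-k\Lambda(s)]+\eta n(b+2k)+O(n).
\]
On $\mathcal E^c$, use $\ln Q\le2n\ln(1/\delta)+V_1(J_L)$, which holds once $\delta\le1$. Since $\E V_1(J_L)\le n$ by \eqref{eq:nogrowth}, this event contributes $o(nb)$. Now let $\eta\to0$.
\end{proof}

\subsection{Upper bounds}

Define
\[
A(\ell)=\max_{0\le s\le\rho}\big[s-\ell(\Lambda(s)-\kappa)_+\big]
=\min_{0\le y\le\ell}\ \max_{0\le s\le\rho}\big[s+y(\kappa-\Lambda(s))\big].
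\]
The equality is the minimax theorem, as the last bracket is concave in $s$ and affine in $y$. The two lemmas give
\begin{equation}\label{eq:upper}
\frac{H(Y\mid W)}{nb}\le A(\ell)+o(1),\quad
\frac{H(Y\mid W,\epsilon)}{nb}\le K(\ell)+o(1),\quad
\frac{H(Y\mid W,X)}{nb}\le\min\{\ell\kappa,s_*\}+o(1).
\end{equation}
For the first bound, let $k/b$ tend to the minimising $y$. For the second, take $k=L$. For the third, note that with $k=L$ the output is a function of $(W,X,\epsilon^0,\bD)$, and that $H(\epsilon^0)=O(n)$. This gives the bound $\ell\kappa$. When $\ell\kappa\ge s_*$, we use instead the first bound and the identity
\begin{equation}\label{eq:flat}
A(\ell)=s_*\qquad\text{for }\ell\ge\ell_* .
\end{equation}
To check \eqref{eq:flat}, suppose that $s_*<s\le\rho$. Then $\Lambda(s_*)=\kappa$, and convexity gives $\Lambda(s)-\kappa\ge(s-s_*)/\ell_*$. Hence no such $s$ improves on $s_*$.

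\section{Two pass signal propagation}

\subsection{One layer}

Fix vectors $a,a'$ with $\|a\|\ge1$. Let $\zeta,\zeta'$ be noise vectors independent of $G$, and put
\[
h=Ga,\qquad h'=Ga',\qquad v=\zeta\odot\phi(h)-\zeta'\odot\phi(h').
\]
We need to show that $v$ is rarely small. It can vanish even when $a$ and $a'$ are far apart, for instance if $a'=a/2$ and $\zeta'=2\zeta$. We therefore compare $a$ with several multiples of $a'$.

Let $S$ be a finite set of atoms of $\nu$, let $\omega\in(0,1)$, and put $N_z=\#\{i:h_i>0,\ \zeta_i=z\}$. Let $E$ be the event that
\begin{equation}\label{eq:typical}
\big|N_z-\tfrac n2\nu(z)\big|\le\omega\,\tfrac n2\nu(z)\quad\text{for all }z\in S
\end{equation}
and $\max_i\zeta'_i\le\alpha n$. The relevant multiples form the set
\[
\mathcal R=\big\{z'/z:\ z\in S\setminus\{0\},\ z'\in\{0,\alpha,\dots,\alpha n\}\big\},
\]
which has $O(n)$ elements.

\begin{lemma}\label{lem:layer}
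Fix $s\in(0,\rho)$ and $\eta>0$. There are $S$, $\omega$, $C$ and $r_0\in(0,1]$ such that the following hold for large $n$, uniformly in $a$ and $a'$. If $\zeta$ and $\zeta'$ are independent, then
\begin{align}
\E\big[\one_E\|v\|^{-sn}\big]&\le e^{Cn}+e^{n(\Lambda(s)-\kappa+\eta)}\sum_{r\in\mathcal R}\|a-ra'\|^{-sn},\label{eq:indep}\\
\P\big(E,\ \|v\|\le2r_0\big)&\le e^{-n(\kappa-\eta)}.\label{eq:close}
\end{align}
If instead $\zeta'=\zeta$, then
\begin{equation}\label{eq:shared}
\E\big[\one_E\|v\|^{-sn}\big]\le e^{Cn}+e^{n(\Lambda(s)+\eta)}\|a-a'\|^{-sn}.
\end{equation}
\end{lemma}

\begin{proof}
It is enough to prove the bounds with $4\eta$ in place of $\eta$.

\emph{Choice of $S$ and $\omega$.} Put
\[
\psi_S(t)=\frac{1-\omega}2\sum_{z\in S}\nu(z)\ln(1+tz^2),\qquad f(t)=\tfrac12\big[s\ln(et/s)-\psi_S(t)\big].
\]
We take $S$ large and then $\omega$ small, so that:
\begin{enumerate}
\item[(a)] $s<\frac{1-\omega}2\,\nu(S\setminus\{0\})$;
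\item[(b)] $\sup_tf(t)\le\Lambda(s)+\eta$;
\item[(c)] $\prod_{z\in S}(N_z/N)^{N_z}\le e^{-n(\kappa-\eta)}$ whenever \eqref{eq:typical} holds, where $N=\sum_{z\in S}N_z$.
\end{enumerate}
Condition (a) is possible because $s<\rho$. It implies that $f\to-\infty$ at $0$ and $\infty$, and that $\int_0^\infty e^{f(t)}\,dt/t<\infty$. As $S$ grows and $\omega$ shrinks, $f$ decreases to the function maximised in \eqref{eq:Lambda}, so Dini's theorem on a compact interval gives (b). Condition (c) is possible because $\nu$ has finite entropy $2\kappa$.

\emph{One unit.} Let $\zeta$ and $\zeta'$ be independent. Take a small $\theta\in(0,\alpha/2]$, and set
\[
d=\min\Big\{\theta^2,\ \min_{r\in\mathcal R}\|a-ra'\|\Big\},\qquad\tau_0=\theta^{-4}.
\]
For $z\in S$, let $B_z=\{z'\ge0:\|za-z'a'\|<\theta\}$ and $w_z=\nu(B_z)$. The sets $B_z$ are disjoint, because $\|(z_1-z_2)a\|\ge\alpha\ge2\theta$ for distinct $z_1,z_2\in S$. Hence $\sum_zw_z\le1$. For $\tau\ge\tau_0$, we claim that
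\begin{equation}\label{eq:unit}
q_z:=\E\big[e^{-\tau v_i^2/2}\,\one\{\zeta_i'\le\alpha n\}\,\big|\,h_i>0,\ \zeta_i=z\big]\le(w_z+C_1\theta)(1+\tau z^2d^2)^{-1/2},
\end{equation}
where $C_1$ depends only on $S$ and $\alpha$. In one case below, $w_0$ is redefined.

Suppose that $z\ne0$. According to the gate of $h'_i$, the value of $v_i$ is $zh_i-\zeta_i'h_i'$ or $zh_i$. We have $\|za-z'a'\|\ge zd$ for every lattice point $z'\in[0,\alpha n]$, and $\|za-z'a'\|\ge\theta$ for $z'\notin B_z$. Also $\|za\|\ge\theta$. By \eqref{eq:laplace},
\[
q_z\le w_z(1+\tau z^2d^2)^{-1/2}+2(1+\tau\theta^2)^{-1/2}.
\]
This gives \eqref{eq:unit}, because
\[
\frac{1+\tau z^2d^2}{1+\tau\theta^2}\le\frac1{\tau\theta^2}+\frac{z^2d^2}{\theta^2}\le(1+z^2)\theta^2.
\]

Now suppose that $z=0$. The same argument gives
\[
q_0\le w_0+(1+\tau\theta^2)^{-1/2}+\P(h_i'\le0\mid h_i>0).
\]
The middle term is at most $\theta$. If $B_y$ is non-empty for some $y\in S\setminus\{0\}$, then $\|a-ra'\|<\theta/\alpha$ for some $r>0$, and the last term is at most $2\theta/\alpha$ by \eqref{eq:gate}. Otherwise all the other weights vanish, and we redefine $w_0=1$. In both cases \eqref{eq:unit} holds and $\sum_zw_z\le1$.

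\emph{All units.} Given $\zeta$ and the gates of $h$, the units are independent. For those with $h_i\le0$ or $\zeta_i\notin S$, we bound the factor by one. Gibbs' inequality and (c) give
\[
\prod_{z\in S}(w_z+C_1\theta)^{N_z}\le(1+C_1|S|\theta)^n\prod_{z\in S}(N_z/N)^{N_z}\le e^{-n(\kappa-2\eta)},
\]
once $\theta$ is so small that $1+C_1|S|\theta\le e^\eta$. Therefore
\begin{equation}\label{eq:transform}
\E\big[\one_Ee^{-\tau n\|v\|^2/2}\big]\le e^{-n(\kappa-2\eta)}\,e^{-n\psi_S(\tau d^2)/2}\qquad\text{for }\tau\ge\tau_0 .
\end{equation}
Markov's inequality at $\tau=\tau_0$ gives \eqref{eq:close}, provided that $2\tau_0r_0^2\le\eta$.

\emph{Negative moments.} We may assume that $d>0$, since otherwise \eqref{eq:indep} is trivial. We use the identity
\begin{equation}\label{eq:gamma}
\|v\|^{-sn}=\frac{(n/2)^{sn/2}}{\Gamma(sn/2)}\int_0^\infty\tau^{sn/2}e^{-\tau n\|v\|^2/2}\,\frac{d\tau}\tau .
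\end{equation}
By Stirling's formula, the prefactor is $(e/s)^{sn/2}e^{o(n)}$. The range $\tau\le\tau_0$ contributes at most $e^{Cn}$. On the remaining range, insert \eqref{eq:transform} and substitute $t=\tau d^2$. The contribution is at most
\[
d^{-sn}e^{-n(\kappa-2\eta)+o(n)}\int_0^\infty e^{nf(t)}\frac{dt}t\le d^{-sn}e^{n(\Lambda(s)-\kappa+4\eta)},
\]
where we used $e^{nf}\le e^{(n-1)\sup f}e^f$ and (b). Since $d^{-sn}\le\theta^{-2sn}+\sum_{r\in\mathcal R}\|a-ra'\|^{-sn}$, this proves \eqref{eq:indep}.

\emph{Shared noise.} If $\zeta'=\zeta$, take $d=\min\{\theta^2,\|a-a'\|\}$. Given $h_i>0$ and $\zeta_i=z$, the value of $v_i$ is $z(h_i-h_i')$ or $zh_i$. Thus \eqref{eq:unit} holds with every $w_z$ replaced by $1$, and \eqref{eq:transform} holds with $\kappa$ replaced by $0$. The same integration gives \eqref{eq:shared}.
\end{proof}

\subsection{Collision probabilities}

Let $Z$ be one of $W$, $(W,\epsilon)$ and $(W,X)$. We run two passes that are independent copies given $Z$, and mark the second with primes. Fix $s$ and $\eta$, and take the constants of Lemma~\ref{lem:layer}. Call a pass \emph{good up to layer $l$} if:
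\begin{itemize}
\item $\zeta^0$ has at least $\rho n$ non-zero entries;
\item $1\le\|a^k\|\le2$ for $0\le k\le l$;
\item in each layer $1\le k\le l$, the counts satisfy \eqref{eq:typical} and $\max_i\zeta^k_i\le\alpha n$.
\end{itemize}
The first condition holds with probability $1-o(1)$, as the expected number is $2\rho n$. Given $a^{k-1}\ne0$, the third fails in layer $k$ with probability $O(1/n)$. By \eqref{eq:norm} and $L=o(n)$, a pass is therefore good up to layer $L$ with probability $1-o(1)$.

Let $\Omega_l$ be the event that both passes are good up to layer $l$, and put
\[
M_l=\sup_{\lambda\ge0}\E\big[\one_{\Omega_l}\|a^l-\lambda a'^{\,l}\|^{-sn}\big].
\]
Equal outputs force $\|a^L-a'^{\,L}\|\le\delta$, so
\begin{equation}\label{eq:markov}
\P(\Omega_L,\ Y=Y')\le\delta^{sn}M_L .
\end{equation}
Because $\phi$ is positively homogeneous, $a^l-\lambda a'^{\,l}$ is the vector $v$ of Lemma~\ref{lem:layer} for the pair $(a^{l-1},\lambda a'^{\,l-1})$. When the two passes have independent noise, \eqref{eq:indep} and $|\mathcal R|\le e^{\eta n}$ give
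\begin{equation}\label{eq:recursion}
M_l\le e^{Cn}+e^{n(\Lambda(s)-\kappa+2\eta)}M_{l-1}.
\end{equation}
When they share their noise, \eqref{eq:shared} gives the same recursion with $\kappa$ replaced by $0$.

\paragraph{Independent Gaussian inputs.} Let $X$ be standard Gaussian, and let $Z=W$ or $Z=(W,\epsilon)$. Condition on $\zeta^0$ and on $y=\lambda a'^{\,0}$. If $\zeta^0$ has at least $\rho n$ non-zero entries, then
\[
\E e^{-\tau n\|a^0-y\|^2/2}\le(1+\tau\alpha^2)^{-\rho n/2}.
\]
Since $s<\rho$, identity \eqref{eq:gamma} gives $M_0\le e^{Cn}$. For $Z=W$, equations \eqref{eq:markov} and \eqref{eq:recursion} now yield
\begin{equation}\label{eq:coll1}
\P(\Omega_L,\ Y=Y')\le\exp\big(-nb\,[s-\ell(\Lambda(s)-\kappa)_+-2\eta\ell-o(1)]\big).
\end{equation}
For $Z=(W,\epsilon)$, the same bound holds with $\kappa$ replaced by $0$.

\paragraph{A common input.} Let $Z=(W,X)$, where $X$ satisfies (A3). Take $0<s<s_*$, and take $\eta$ so small that $\Lambda(s)+2\eta\le\kappa$. Call layer $l$ \emph{aligned} if $\|a^l-\lambda a'^{\,l}\|<r_0$ for some $\lambda\ge0$.

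On $\Omega_l$, any such $\lambda$ lies in $[0,3]$. A fixed grid of mesh $r_0/2$ then contains a $\lambda$ with $\|a^l-\lambda a'^{\,l}\|\le2r_0$. Applying \eqref{eq:close} at each grid point, layer by layer, gives
\[
\P(\Omega_L,\ \text{layers }1,\dots,L\text{ are all aligned})\le e^{-nL(\kappa-2\eta)}.
\]
Next fix $1\le j\le L$. For $l\ge j$, include in the definition of $M_l$ the indicator that layer $j$ is not aligned. Then $M_j\le r_0^{-sn}$, and \eqref{eq:recursion} holds for $l>j$ with a multiplier of at most one. Hence $M_L\le(L+1)e^{Cn}$. Using Markov's inequality as in \eqref{eq:markov} and summing over $j$, we obtain
\begin{equation}\label{eq:coll2}
\P(\Omega_L,\ Y=Y')\le\exp\big(-nb\,[\min\{\ell(\kappa-2\eta),\,s\}-o(1)]\big).
\end{equation}

\subsection{From collisions to entropy}

Write $P(y\mid Z)=\P(Y=y\mid Z)$. Let $P_g(y\mid Z)$ be the conditional probability that $Y=y$ and the pass is good up to layer $L$. Suppose that
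\[
\P(\Omega_L,\ Y=Y')=\E\sum_yP_g(y\mid Z)^2\le e^{-B}.
\]
The outputs with $P_g<P/2$ have expected total mass at most twice the probability that a pass is not good. Any other output with $P>e^{n-B}$ satisfies $P\le4e^{B-n}P_g^2$. Consequently,
\begin{equation}\label{eq:surprisal}
\P\big(-\ln P(Y\mid Z)<B-n\big)\le o(1)+4e^{-n}.
\end{equation}

Apply \eqref{eq:surprisal} to \eqref{eq:coll1} and \eqref{eq:coll2}, optimise over $s$ using the continuity of $\Lambda$, and let $\eta\to0$. In each case, the non-negative variable $-\ln P(Y\mid Z)/(nb)$ is asymptotically bounded below, in probability, by the constant that bounds its mean from above in \eqref{eq:upper}. It therefore converges to that constant in $L^1$:
\begin{equation}\label{eq:limits}
\frac{-\ln P(Y\mid Z)}{nb}\longrightarrow
\begin{cases}
A(\ell),&Z=W,\ X\text{ standard Gaussian},\\
K(\ell),&Z=(W,\epsilon),\ X\text{ standard Gaussian},\\
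\min\{\ell\kappa,s_*\},&Z=(W,X),\ X\text{ satisfying (A3)}.
\end{cases}
\end{equation}

\section{Proofs of the main results}

\begin{proof}[Proof of Theorems~\ref{thm:one} and~\ref{thm:main}]
Theorem~\ref{thm:one} follows from the last line of \eqref{eq:limits}. Since $I(X;Y\mid W,\epsilon)=H(Y\mid W,\epsilon)$, the second line gives \eqref{eq:K}. The first and last lines give
\[
\frac{I(X;Y\mid W)}{nb}\longrightarrow A(\ell)-\min\{\ell\kappa,s_*\}.
\]
By definition, $F(\ell)=[A(\ell)-\ell\kappa]_+$. If $\ell<\ell_*$, then $A(\ell)\ge s_*>\ell\kappa$, so the limit equals $F(\ell)$ and is positive. If $\ell\ge\ell_*$, then both the limit and $F(\ell)$ vanish by \eqref{eq:flat}. For other inputs, combine \eqref{eq:upper} with Theorem~\ref{thm:one}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:id}]
We use the standard threshold argument; see \citet{verdu}. Put $\imath(x)=\ln[P(Y\mid W,x)/P(Y\mid W)]$. By \eqref{eq:limits}, the chosen input $X$ satisfies $\imath(X)/(nb)\to F(\ell)$ in probability. Let $T=nb(R+F(\ell))/2$.

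Any other input $X'$ on the list has $\E e^{\imath(X')}=1$. The decoder that selects an input with $\imath>T$ therefore errs with probability at most $\P(\imath(X)\le T)+Me^{-T}$. This tends to zero if $R<F(\ell)$.

Conversely, on $\{\imath(X)\le T\}$ we have $P(Y\mid W,X)\le e^TP(Y\mid W)$. Summing over the disjoint decoding regions shows that any decoder succeeds with probability at most $\P(\imath(X)>T)+e^T/M$. This tends to zero if $R>F(\ell)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:round}]
For real $x$ and $y$,
\[
(\phi(x)-\phi(y))^2+(\phi(-x)-\phi(-y))^2\le(x-y)^2 .
\]
The symmetry of $G$ and $\E\zeta_i^2=2$ then give $\E\|\zeta\odot(\phi(Ga)-\phi(Ga'))\|^2\le\|a-a'\|^2$. Run the exact and perturbed networks with the same input, weights and noise. By Minkowski's inequality, their last layers differ by at most $(L+1)e^{-b+o(b)}=e^{-b+o(b)}$ in root mean square.

The perturbed output $\check Y$ thus satisfies $\E\|\check Y-Y\|^2\le e^{o(b)}$, and Lemma~\ref{lem:gauss} gives $H(\check Y-Y)=o(nb)$. For every conditioning variable $Z$, we have $|H(\check Y\mid Z)-H(Y\mid Z)|\le H(\check Y-Y)$. Each quantity in the two theorems is such an entropy or a difference of two of them.
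\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dropout}]
For dropout, $\rho=p/2$, $\kappa=H_2(p)/2$ and $\psi(t)=\rho\ln(1+t/\rho)$. At $s=\rho u$, the maximiser in \eqref{eq:Lambda} is $t=s/(1-u)$, so
\[
\Lambda(\rho u)=\tfrac\rho2\big[u+(1-u)\ln(1-u)\big],\qquad\Lambda'(\rho u)=-\tfrac12\ln(1-u).
\]
The maximum in \eqref{eq:K} is attained at $u=1-e^{-2/\ell}$, which gives the formula for $K$.

We have $\Lambda(\rho)\le\kappa$ exactly when $p\le2H_2(p)$. As $H_2(p)/p$ is strictly decreasing, this means $p\le p_c$, and (a) follows. For $p>p_c$, the equation for $u_*$ is $\Lambda(s_*)=\kappa$. The maximiser in \eqref{eq:K} is at least $s_*$ exactly when $\ell\le1/\Lambda'(s_*)=\ell_1$, and then $F=K$. For larger $\ell$, the maximum in \eqref{eq:F} is attained at $s_*$. Strict convexity gives $\Lambda'(s_*)>\kappa/s_*$, so $\ell_1<\ell_*$.
\end{proof}

For the Poisson row of Table~\ref{tab}, we have $\alpha=1$, $\rho=(1-e^{-1})/2$ and $\kappa\approx0.652$. The bound $\psi(t)\ge\rho\ln t$ gives $\Lambda(\rho)\le\frac\rho2\ln(e/\rho)<0.35<\kappa$, so $s_*=\rho$.

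\begin{proof}[Proof of Corollary~\ref{cor:gain}]
By homogeneity, $\tilde x^L$ is $e^{gL}$ times its value in the critical network. Apply Theorem~\ref{thm:main} with precision $b+gL$, for which $\ell=1/g$. The limit is positive exactly when $1/g<s_*/\kappa$.
\end{proof}

\end{document}
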